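# Shift-Differentiability for Second Order Traffic Models Controlled by On/Off-Switching

Claude

*Autonomous unpublished manuscript*

We study how entropy solutions of Aw–Rascle–Zhang type systems depend on the switching times of finitely many traffic lights. The systems have no source term, and their flux is strictly concave in the density, with a power law at vacuum. The initial density is measurable and may vanish. The Lagrangian marker is a piecewise Lipschitz function of the vehicle label. The state is observed after the last red phase.

Outside a closed null set of switching times, which is empty for Lipschitz markers, the state has a first order expansion in every direction and tracking functionals are directionally differentiable. No nondegeneracy of the waves is assumed. The state is shift-differentiable for almost all switching times, and also under two explicit conditions that exclude collisions at the off-switching points and at the observation time. We derive an adjoint formula for the gradient. For scalar laws without source term, this removes most of the nondegeneracy hypotheses of a theorem of Pfaff and Ulbrich.

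**Keywords:** optimal control; system of conservation laws; traffic light; shift-differentiability

**AMS Subject Classification:** 49K20; 35L65; 49J50; 35F21

## 1. Introduction

We consider the control of the hyperbolic system

$$\rho_t+(\rho V(\rho,w))_x=0,\qquad (\rho w)_t+(\rho wV(\rho,w))_x=0,\qquad t>0,\ x\in\mathbb R,\tag{1.1}$$

by traffic lights. Here $\rho$ is the density, $w\in\mathbb R^d$ is a marker carried by the vehicles, and $v=V(\rho,w)$ is the velocity. The state is $y=(\rho,\rho w)$, and the control $\sigma$ is the vector of switching times. The objective is

$$\hat J(\sigma)=\int_a^b\psi\big(y(T,x;\sigma),y_d(x)\big)\,dx,\qquad \psi\in C^1,\quad y_d\in BV(a,b).\tag{1.2}$$

Pfaff and Ulbrich [16] treated this problem for a scalar balance law with uniformly convex flux and one switch. They proved that $\sigma\mapsto y(T,\cdot;\sigma)$ is shift-differentiable in the sense of [17], and they obtained an adjoint formula in the spirit of [18]. They require piecewise $C^1$ data, nondegenerate off-switchings, and finitely many nondegenerate shocks and no shock generation at the observation time. They ask for an extension to systems, with traffic lights as one of the intended applications. They also ask what happens when a red phase creates no shock or begins at a discontinuity.

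We answer these questions for (1.1) under assumptions (A1) and (A2) below, with all lights green at time $T$. The assumptions cover the Aw–Rascle–Zhang model [2, 19] for every pressure $\rho^\gamma$, $\gamma>0$, and the scalar laws of [16] without source term. The data may be large, and the initial density need not have bounded variation.

- Outside a closed null set $\Sigma_c$ of controls, the state has a first order expansion in every direction and $\hat J$ is directionally differentiable. In degenerate situations the expansion contains terms that are not shifts.
- The state is shift-differentiable at almost every control. It is shift-differentiable at every control outside $\Sigma_c$ for which no shock hits a light as it turns red and no wave caused by a light takes part in a collision at time $T$.
- At these controls the gradient of $\hat J$ is given by a finite adjoint recursion, provided that the state does not jump at $a$, at $b$ or at a discontinuity of $y_d$.

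The set $\Sigma_c$ is empty if the marker is Lipschitz, and in particular for scalar laws. At a point of $\Sigma_c$ the state can depend discontinuously on $\sigma$. Unlike [16], we do not treat source terms.

Variational calculi for systems were developed for piecewise Lipschitz solutions in [6], and by means of horizontal shifts in [3], following the scalar result [5]. Breitkopf and Ulbrich [4] prove differentiability for generalized Riemann problems with a small jump, for short times and without rarefaction waves. A traffic light produces large waves, rarefactions and vacuum, so these results do not apply. For a scalar law, Cardaliaguet and Souganidis [7] derive optimality conditions for flux limiter controls when the cost is linear in the density or the flux. Differentiability of Hamilton–Jacobi solutions in the initial datum is studied in [10]. Well-posedness of models of type (1.1) is studied in [14, 20], and existence with point constraints in [1].

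Our proof writes the vehicle counting function as a maximum of finitely many branches. Lax–Hopf formulas for second order models are due to [9, 12, 13], and their use for internal boundary conditions to [8]. We claim no novelty for this idea or for well-posedness, and we prove the versions we need. The new part is the passage from this representation to $L^1$-expansions of the state, including tangential contact between branches.

Section 2 formulates the problem and §3 describes its solution. The main results are stated in §4 and proved in §5.

## 2. Formulation of the on/off-switching problem

### 2.1 *Weak solutions of the initial value problem*

Put $Q=\rho V$. We write $f\asymp g$ if $f/g$ lies between two positive constants.

**(A1)** The set $W\subset\mathbb R^d$ is compact and convex. The function $V$ is continuous on $[0,1]\times W$ and $C^2$ near $(0,1]\times W$, with $V(0,w)>0\ge V(1,w)$. For some $\gamma>0$ we have $-Q_{\rho\rho}\asymp\rho^{\gamma-1}$ and $|V_w|+|Q_{\rho w}|\le C$ on $(0,1]\times W$.

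Then $Q$ is Lipschitz, and $A:=Q-\rho Q_\rho=-\rho^2V_\rho\asymp\rho^{1+\gamma}$. Hence $V(\cdot,w)$ decreases from the free speed $V_0(w)=V(0,w)$ and vanishes at a unique jam density $R(w)$. Let $P(\cdot,w)$ be its inverse, and put $S=1/P$ and $\bar v=\max V_0$. The function $P^\gamma$ is Lipschitz. Differentiating $V(P,w)=v$ and $S_v=1/A$ gives

$$\begin{gathered}P^\gamma\asymp V_0-v,\qquad -(P^\gamma)_v\asymp1,\qquad S_v\asymp P^{-1-\gamma},\qquad S_{vv}\asymp P^{-1-2\gamma},\\ |S_w|\le CS_v,\qquad |S_{vw}|\le CS_{vv}.\end{gathered}\tag{2.1}$$

**(A2)** The initial data $(\rho_I,w_I)$ are measurable, with $0\le\rho_I\le R(w_I)$ and $w_I=\omega(N_I)$, where $N_I(x)=\int_0^x\rho_I$. The function $\omega:\mathbb R\to W$ is left-continuous, has a finite set $D$ of jumps, and is Lipschitz on each component of $\mathbb R\setminus D$.

The arguments of $\omega$ are called *labels*, and the components $(n,n')$ of $\mathbb R\setminus D$ are called *classes*. We set

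$$\Theta(m)=\Big(m,\int_0^m\omega\Big),\qquad \Lambda(m)=\int_0^m\frac{dn}{R(\omega(n))}.$$

A weak solution is a distributional solution of (1.1) with these data such that $w\in W$ and $0\le\rho\le R(w)$. Its *counting function* $N$ is defined by $N_x=\rho$, $N_t=-Q$ and $N(0,\cdot)=N_I$. The next lemma is a known property of one-dimensional transport, cf. [15].

**Lemma 2.1.** *Every weak solution satisfies $y=\partial_x\Theta(N)$ and*

$$N_t+Q(N_x,\omega(N))=0\quad\text{a.e.}\tag{2.2}$$

*Conversely, a Lipschitz solution of (2.2) with $N(0,\cdot)=N_I$ and $0\le N_x\le R(\omega(N))$ defines a weak solution.*

*Proof.* Let $Z$ satisfy $\nabla Z=w\nabla N$ and $Z(0,\cdot)=\int_0^{N_I}\omega$. Since $0\le v\le\bar v$, the curves $t\mapsto\inf\{x:N(t,x)>m\}$ are Lipschitz. By the coarea formula, for almost every $m$ the identity $\nabla Z=w\nabla N$ holds almost everywhere on this curve. So $Z=\int_0^m\omega$ along it. As $|Z_x|\le CN_x$, it follows that $Z=\int_0^N\omega$ everywhere. The converse is the chain rule. ∎

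### 2.2 *Solutions with red phases*

The $i$-th red phase, $i=1,\dots,n_\sigma$, has a fixed position $x_i$. It lasts from the off-switching time $\alpha_i$ to the on-switching time $\beta_i$. The controls form the open set

$$\Sigma=\big\{\sigma=(\alpha,\beta):\ 0<\alpha_i<\beta_i<T,\ \ [\alpha_i,\beta_i]\cap[\alpha_j,\beta_j]=\emptyset\text{ if }i\ne j,\ x_i=x_j\big\}.$$

**Definition 2.2.** A weak solution is an *entropy solution* for $\sigma$ if $N$ is constant on each red segment $[\alpha_i,\beta_i]\times\{x_i\}$ and the following holds.

**(E)** Let $(t,x)$, $t>0$, lie on no red segment. Suppose that near this point $N$ takes values in $(n,n']$ for one class $(n,n')$. If $\varphi\in C^1$ and $N-\varphi$ has a local maximum at $(t,x)$, then $\varphi_t+Q(\varphi_x,\omega(N))\le0$ there.

This is the Lax condition in viscosity form. For piecewise smooth solutions it forbids downward jumps of $\rho$, except at a red light or between two adjacent classes. A vacuum counts as part of the class behind it, so the first vehicle of a platoon drives at its free speed.

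### 2.3 *Examples*

The Aw–Rascle–Zhang law $V=w-\rho^\gamma$ satisfies (A1) for every $\gamma>0$ and every compact interval $W\subset(0,1]$. The upper bound $1$ is a matter of scaling.

For the scalar flux $f$ of [16], put $Q(\rho)=-f(1-\rho)$ and take $\omega$ constant. Then (A1) holds with $\gamma=1$, and (A2) allows every measurable $\rho_I$ with values in $[0,1]$. In the absence of a source term, the solution of [16] has zero flux on the red segments. Away from them it satisfies Oleinik's estimate locally, and hence (E). By Proposition 3.3 it is our solution.

## 3. General and structural properties of the on/off-switching problem

We assume (A1) and (A2) from now on. The basic object is the *fan* that arises when a jam with leading label $\mu$ is released at the origin onto an empty road. For $m<\mu$ let $v^*(m,\mu)=\inf_{(m,\mu)}V_0\circ\omega$, and put

$$\Phi(v;m,\mu)=\int_m^\mu S(v,\omega(n))\,dn,\qquad F(\tau,m,\mu)=\sup_{0\le v<v^*(m,\mu)}\big(v\tau_+-\Phi(v;m,\mu)\big).$$

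Thus $F$ is the position of vehicle $m$ at time $\tau$. We set $F=+\infty$ for $m\ge\mu$, and $\Phi_v=+\infty$ for $v\ge v^*$. The counting function of the fan is

$$G(\tau,\xi,\mu)=\inf\{m:F(\tau,m,\mu)>\xi\}.$$

The *top labels* of the fan are $\mu$ and the elements of $D$ below $\mu$.

**Lemma 3.1.** *Let $\tau>0$ and $m<\mu$.*

*(i) The supremum is attained at a unique $u=u(\tau,m,\mu)$. We have $u=0$ if $\Phi_v(0)\ge\tau$, and $\Phi_v(u)=\tau$ otherwise. The function $u$ is nondecreasing in $\tau$ and $m$ and nonincreasing in $\mu$. Both $u$ and $F$ are right-continuous in $m$. For $m,\mu\notin D$, the function $u$ is locally Lipschitz, $F$ is $C^1$, and*

$$\begin{aligned}(F_\tau,F_m,F_\mu)&=\big(u,\ S(u,\omega(m)),\ -S(u,\omega(\mu))\big),\\ (u_\tau,u_m,u_\mu)&=\big(1,\ S_v(u,\omega(m)),\ -S_v(u,\omega(\mu))\big)/\Phi_{vv}\quad\text{where }u>0.\end{aligned}\tag{3.1}$$

*Moreover $\Phi_{vv}\ge c\tau$ where $u>0$. If $m$ or $\mu$ is fixed in $D$, the same holds in the other variables.*

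*(ii) Let $\varrho(m)=P(u,\omega(m))$ be the density at label $m$. Then $\varrho(\mu-)=0$. If $n<\mu$ and $\varrho(n-)>0$, then $u$ and $F$ are continuous at $m=n$.*

*(iii) Let $n$ be the least top label above $m$. If $\varrho(m)$ is small, then*

$$n-m\le C\varrho(m)^{1+\gamma},\qquad P(u,\omega(n'))/\varrho(m)=1+O(\varrho(m))\quad\text{for }m<n'<n,$$

*uniformly in $\mu$ and in bounded $\tau$. At such points the density $\rho=G_\xi$ satisfies $\partial_\xi(\rho^\gamma)\le-c<0$. This bound is locally uniform in $(\tau,\mu)$ if $\mu\notin D$ or $\mu$ is fixed.*

*Proof.* (i) By (2.1), $\Phi$ is strictly convex and $\Phi_{vv}\ge c\Phi_v$. Since $V_0\circ\omega$ is piecewise Lipschitz,

$$\Phi_v\ge c\int_0^\eta(v^*-v+Cs)^{-1-1/\gamma}\,ds\to\infty\quad\text{as }v\uparrow v^*$$

for some $\eta>0$. The assertions follow from the optimality condition and the implicit function theorem.

(ii) If $\varrho(n-)>0$, the integrands on $(m,n)$ stay bounded as $m\uparrow n$. We may therefore pass to the limit in the optimality condition. For $n<\mu$ this gives continuity. For $n=\mu$ it gives the contradiction $0\ge\tau$.

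(iii) Write $\varrho=\varrho(m)$ and $\ell=n-m$. Small $\varrho$ implies $u>0$, so

$$C\tau\ge\int_0^\ell(\varrho^\gamma+Cs)^{-1-1/\gamma}\,ds\ge c\min(\ell,\varrho^\gamma)\,\varrho^{-1-\gamma}.$$

Thus $\ell\le C\varrho^{1+\gamma}$. The second claim follows because $P^\gamma$ varies by $O(\ell)$ on $(m,n)$.

The contribution of $(n,\mu)$ to $\Phi_{vv}$ is locally bounded, since $u\le u(\tau,n,\mu)$ if $n<\mu$. Hence $\Phi_{vv}\le C\varrho^{-\gamma}$ and $v_\xi=\varrho u_m\ge c$. Finally $\partial_\xi(\rho^\gamma)\le-cv_\xi+C\varrho$. ∎

We call a function $M(x)$ *admissible* if $\Lambda\circ M$ is nondecreasing and $1$-Lipschitz. Let $H=\{\tau\le0,\ \xi=0\}$.

**Lemma 3.2.**

*(i) $G$ is admissible in $\xi$, and it is nonincreasing and uniformly Lipschitz in $\tau$. It is nondecreasing in $\mu$ and continuous at $\mu\notin D$. For $|\xi|\ge C\tau$ we have $G=\Lambda^{-1}(\Lambda(\mu)+\min(\xi,0))$.*

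*(ii) Let $B$ be an open ball, disjoint from $H$, on which $G(\cdot,\cdot,\mu)$ takes values in $(n,n']$ for one class. Then $G$ is a $C^1$ solution of (2.2) on $B$. If $B\subset\{\tau\ge\tau_0>0\}$, then $(G_\xi)^{2\gamma}$ is Lipschitz on $B$ with a constant depending only on $\tau_0$.*

*(iii) Off $H$, near points with $\mu\notin D$ and $G\notin D$, the function $G$ is $C^1$ in all variables. Its derivative $\kappa=G_\mu$ is*

$$\kappa=\frac{P(v,\omega(G))}{P(v,\omega(\mu))}\ \text{ if }G<\mu,\qquad \kappa=1\ \text{ if }G=\mu,\tag{3.2}$$

*where $v$ is the local velocity.*

*Proof.* (i) We have $F(\tau,m',\mu)-F(\tau,m,\mu)\ge\Lambda(m')-\Lambda(m)$ for $m<m'$, and $0\le F_\tau\le\bar v$. Also $u=0$ for $\mu-m\ge C\tau$. Together with Lemma 3.1(i), this gives (i). The last formula in (i) settles (ii) and (iii) near points with $\tau\le0$.

(ii) Where $G<\min(n',\mu)$, (3.1) gives $G_\xi=\rho$, $G_\tau=-\rho v$ and $|\nabla v|\le C/(\tau\rho^\gamma)$. Hence $|\nabla\rho^{2\gamma}|\le C(1+1/\tau)$.

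In the rest of $B$ the function $G$ is constant. The two parts are separated by the Lipschitz curve $\xi=F(\tau,\min(n',\mu)-,\mu)$. Since $G$ is constant to the right of this curve, Lemma 3.1(ii) shows that $\rho\to0$ as the curve is approached from the left. This proves (ii).

(iii) For $G<\mu$ use (3.1). As $m\uparrow\mu$, the equation $\Phi_v(u)=\tau$ forces $\varrho\to0$ locally uniformly. By Lemma 3.1(iii), $F\to\tau V_0(\omega(\mu))$ and $(G_\tau,G_\xi,G_\mu)\to(0,0,1)$. So the gradient is continuous across the Lipschitz surface $\xi=\tau V_0(\omega(\mu))$. ∎

A *source* $s$ consists of data $(\alpha_s,\beta_s,x_s,\mu_s)$. Its fan is $G_s(t,x)=G(t-\beta_s,x-x_s,\mu_s)$. The *initial sources* are $(0,0,z,N_I(z))$, $z\in\mathbb R$. Let $N^0$ be the supremum of their fans. Each red phase is a source as well, and its label is defined in order of increasing $\alpha_i$ by

$$M^i=\max\{N^0,\ N^j:\alpha_j<\alpha_i\},\qquad \mu_i=M^i(\alpha_i,x_i),\qquad N^i=G_i.\tag{3.3}$$

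We call $N^0,\dots,N^{n_\sigma}$ the *branches*. Note that $N^0$ does not depend on $\sigma$.

**Proposition 3.3 (Existence, uniqueness and representation).** *For every $\sigma\in\Sigma$ there is a unique entropy solution $y$. Its counting function is $N=\max_{0\le j\le n_\sigma}N^j$. Moreover,*

$$N^i(t,x)\le M^i(t,x)\quad\text{if }|x-x_i|\ge C(t-\alpha_i),\tag{3.4}$$

$$G_s(\alpha_k,x_k)\le N(\alpha_k,x_k)=\mu_k\quad\text{for all sources }s,k.\tag{3.5}$$

*Proof. Existence.* Suprema of fans are admissible in $x$, nonincreasing in $t$ and Lipschitz. An admissible $M$ satisfies $M(x)\ge G(0,x-z,M(z))$, with equality at $x=z$. Hence $N^0(0,\cdot)=N_I$.

Suppose $N^0$ takes values in one interval $(n,n']$ near a point with $t>0$. By the uniform Lipschitz bound, only fans with values in that interval matter on a small ball. By Lemma 3.2(ii) and the Arzelà–Ascoli theorem,

$$N^0\text{ is locally the maximum of a }C^1\text{-compact family of classical solutions of (2.2).}\tag{3.6}$$

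The same holds for $M^i$ and $N$ off the half-lines $\{t\le\beta_j,\ x=x_j\}$ of the phases involved. A function that touches such a maximum from above has the gradient of a maximizing member. This gives the inequality in (E) at these points. It also gives (2.2) almost everywhere, since the gradient vanishes a.e. on the preimage of $D$.

By (2.2) and $0\le Q\le C\min(\rho,R-\rho)$, the function $M^i$ is nondecreasing in the direction $(1,C)$, and $\Lambda(M^i)-x$ is nondecreasing in the direction $(1,-C)$. Together with admissibility, this gives $M^i(t,x)\ge G(0,x-x_i,\mu_i)\ge N^i(t,x)$ in the region of (3.4).

In particular $N^i$ can be omitted for $t\le\alpha_i$. This yields the initial condition, (3.5), and (E) off the red segments. On the $i$-th red segment $\mu_i=N^i\le N\le N(\alpha_i,x_i)=\mu_i$.

*Uniqueness.* Let $N,\tilde N$ belong to two entropy solutions. We prove $N\le\tilde N$ class by class, starting with the highest. For a class $(n,n')$, assume that $\max(N,n')\le\max(\tilde N,n')$. Let $\hat N$ and $M$ be the truncations of $N$ and $\tilde N$ to $[n,n']$, and replace $\omega$ by its Lipschitz extension from this class. We must show $\hat N\le M$.

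Let $(t_0,t_1)$ contain no switching time, and assume $\hat N\le M$ at $t_0$. Then $\hat N\le M$ on the red segments in this strip. Near a point with $\hat N>M$ we have $\tilde N<n'$ and hence $n<N\le n'$, so (E) applies.

The function $M$ solves (2.2). By Jensen's inequality, a mollification $M^\eta$ over future times satisfies $M^\eta_t+Q(M^\eta_x,\omega(M))\ge-C\eta$. Suppose $\hat N>M$ somewhere in the strip. For small $\delta$ and $\eta\ll\delta$, the function

$$e^{-Kt}(\hat N-M^\eta)-\delta\big(\sqrt{1+x^2}+Kt+(t_1-t)^{-1}\big)$$

has a positive interior maximum at a point where $\hat N>M$. There (E) gives

$$0\ge-C\eta+K(\hat N-M^\eta)-C(\hat N-M)+\delta e^{Kt}(K-C).$$

This is impossible for $K>C$ and $\eta\ll\delta$. Induction over the strips and the classes, and symmetry, finish the proof. ∎

Thus $\mu_i$ is the label of the first vehicle stopped by the $i$-th red phase. A branch or a source is *active* at a point if its value there equals $N$. We write $\rho^j=N^j_x$, $q^j=-N^j_t$ and $y^j=\partial_x\Theta(N^j)$.

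**Lemma 3.4.** *Let $t>0$ and $z\in\mathbb R$.*

*(i) The limits $\rho^0(t,z\pm)$ exist. If $N^0(t,z)\notin D$, then $N^0$ is directionally differentiable at $(t,z)$ and $\rho^0(t,z-)\le\rho^0(t,z+)$. In case of equality, $N^0$ is differentiable there and its directional derivatives are continuous at that point.*

*(ii) Fix a side of $z$ on which $N^0(t,\cdot)$ is not locally equal to a constant in $D$. There are points $z_l\to z$ on that side and initial sources $s_l$ with bounded positions such that $G_{s_l}(t,z_l)$ and $N^0(t,z_l)$ lie in the same class, their difference tends to zero, and $\partial_xG_{s_l}(t,z_l)\to\rho^0(t,z\pm)$.*

*Proof.* By Lemma 3.2(ii), $(\partial_xG_s)^{2\gamma}+Cx$ is nondecreasing within a class. This property passes to maxima and to limits, and so the one-sided limits exist. The remaining claims follow from (3.6) and Danskin's formula for the derivative of a maximum. By Lemma 3.2(i) and the admissibility of $N_I$, only sources with $|x_s-x|\le Ct$ are needed. ∎

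## 4. Shift-differentiability

Two examples show what a general theorem has to allow for. Each has one red phase, at $x=0$, and is computed from Proposition 3.3.

**Example 4.1.** Let $Q=\rho(1-\rho)$, $\rho_I=\frac12\mathbb 1_{\{x>-1/2\}}$, $\beta=4$ and $T=5$. The last vehicle passes the light at $t=1$, so for $\alpha\ge1$ the light has no effect. For $\alpha=1-\varepsilon$ it stops the mass $\varepsilon/4$. At time $T$ this mass forms the wave $\rho=(1-x)/2$ on $(1-\sqrt\varepsilon,1)$. The first order variation therefore contains a point mass at $x=1$, where the unperturbed state has no jump that could be shifted.

**Example 4.2.** Let $V=w-\rho$, $\beta=9$ and $T=10$. Take $(\rho_I,w_I)=(\frac34,1)$ for $x<-\frac14$ and $(\frac14,\frac12)$ for $x>-\frac14$. The contact discontinuity reaches the light at $t=1$. For $\alpha=1$ we have $\rho(T,x)=(1-x)/2$ on $(\frac12,1)$. For every $\alpha<1$ the queue is led by slow vehicles, and $\rho(T,\cdot)=0$ on $(\frac12,1)$. The control-to-state map is discontinuous in $L^1$.

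### 4.1 *Definitions and preliminary work*

Example 4.2 leads us to exclude the set

$$\Sigma_c=\{\sigma\in\Sigma:\ \text{for some }i,\ \mu_i(\sigma)\in D\text{ and }\mu_i\text{ is not constant near }\sigma\}.$$

Fix $\bar\sigma\in\Sigma$ and write $\bar y=y(T,\cdot;\bar\sigma)$ and $\bar N=N(T,\cdot;\bar\sigma)$. We shall see that $\bar y$ has one-sided limits everywhere. Put $[\bar y(z)]=\bar y(z-)-\bar y(z+)$, and let $I(z,z')$ be the interval between $z$ and $z'$.

**Definition 4.3.** The following relations are required in $L^1$ of every bounded interval.

(i) As in [17], the state is *shift-differentiable* at $\bar\sigma$ if there are a finite set $E$, an exponent $r>1$ and a linear map $\delta\sigma\mapsto(\delta y,(\delta z)_{z\in E})\in L^r_{\rm loc}\times\mathbb R^E$ such that

$$y(T,\cdot;\bar\sigma+\delta\sigma)=\bar y+\delta y+\sum_{z\in E}[\bar y(z)]\operatorname{sgn}(\delta z)\,\mathbb 1_{I(z,z+\delta z)}+o(|\delta\sigma|).$$

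(ii) A family $y_\varepsilon$ has a *generalized shift expansion* on a finite set $E$ if, as $\varepsilon\downarrow0$,

$$y_\varepsilon=\bar y+\varepsilon\,\delta y+\sum_{z\in E}Y_z\Big(\frac{\cdot-z}{\varepsilon}\Big)+e_\varepsilon+o(\varepsilon).\tag{4.1}$$

Here the $Y_z$ are compactly supported step functions, $\|e_\varepsilon\|_\infty\to0$ and $\|e_\varepsilon\|_1=O(\varepsilon)$. Moreover, there are vectors $a_z^\pm$ with

$$\frac1\varepsilon\int\varphi\,e_\varepsilon\,dx\to\sum_{z\in E}\big(\varphi(z-)a_z^-+\varphi(z+)a_z^+\big)$$

for every bounded $\varphi$ that has one-sided limits everywhere.

The profile $Y_z$ describes a jump that moves and may split. The term $e_\varepsilon$ describes small waves as in Example 4.1.

**Definition 4.4.** A control $\bar\sigma\in\Sigma\setminus\Sigma_c$ is *regular* if the following two conditions hold.

**(R1)** For each $i$ with $\mu_i\notin D$, the density $\rho(\alpha_i,\cdot)$ has no jump at $x_i$.

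**(R2)** For each $z$ and each branch $j$ active at $(T,z)$, both limits $y^j(T,z\pm)$ belong to $\{\bar y(z-),\bar y(z+)\}$.

Condition (R2) says that no third state arrives at $(T,z)$. It holds automatically where only one branch is active, whatever the shock structure of $N^0$ may be.

Let $\kappa^j$ denote the factor (3.2) for the fan $N^j$. We set $\kappa^j=0$ if $\mu_j\in D$, and also where $N^j$ is locally equal to a constant in $D$. For a direction $\delta\sigma=(\delta\alpha,\delta\beta)$, let $\delta\mu_j$ be the directional derivative of $\mu_j$, which exists outside $\Sigma_c$ by Lemma 5.1. Put

$$\nu^0=0,\qquad \nu^j=q^j\,\delta\beta_j+\kappa^j\,\delta\mu_j .$$

At time $T$ we define

$$\nu=\max\{\nu^j:\ j\text{ active}\},\qquad U=(1,\omega(\bar N))\,\nu.\tag{4.2}$$

### 4.2 *Main results*

**Theorem 4.5 (Shift-differentiability for systems with on/off-switching).** *Let (A1) and (A2) hold, and let $r=1+1/(2\gamma)$. The set $\Sigma_c$ is closed in $\Sigma$, has measure zero, and is empty if $\omega$ is Lipschitz.*

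*(i) For every $\bar\sigma\in\Sigma\setminus\Sigma_c$ there is a finite set $E$ with the following property. If $\sigma_\varepsilon=\bar\sigma+\varepsilon\,\delta\sigma+o(\varepsilon)$, then $y(T,\cdot;\sigma_\varepsilon)$ has a generalized shift expansion on $E$ whose data depend only on $\delta\sigma$. The function $U$ is locally absolutely continuous off $E$, and $\delta y=U'\in L^r_{\rm loc}(\mathbb R)$.*

*(ii) There is a set $\Sigma_d\subset\Sigma\setminus\Sigma_c$ of full measure that contains every regular control. At each $\bar\sigma\in\Sigma_d$ all $\mu_i$ are differentiable and the state is shift-differentiable, with*

$$\delta y=U',\qquad [\bar y(z)]\,\delta z=U(z+)-U(z-).$$

The quantities $Y_z$ and $a_z^\pm$ are given in (5.4) and (5.5). Example 4.2 shows that $\Sigma_c$ must be excluded, and Example 4.1 shows that (R1) cannot be dropped.

**Corollary 4.6.** *Under (A1) and (A2), $\hat J$ is Hadamard directionally differentiable at every $\bar\sigma\in\Sigma\setminus\Sigma_c$, and*

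$$\begin{aligned}\hat J'(\bar\sigma;\delta\sigma)={}&\int_a^b\psi_y(\bar y,y_d)\,\delta y\,dx+\sum_{z,\pm}\psi_y\big(\bar y(z\pm),y_d(z\pm)\big)\,a_z^\pm\\&+\sum_{z,\pm}\int_{\pm\zeta>0}\Big(\psi\big(\bar y(z\pm)+Y_z(\zeta),y_d(z\pm)\big)-\psi\big(\bar y(z\pm),y_d(z\pm)\big)\Big)\,d\zeta .\end{aligned}$$

*The sums run over those sides of the points $z\in E$ that lie in $(a,b)$.*

In the scalar case $\Sigma_c=\emptyset$. So, without source term, Theorem 4.5(i) and Corollary 4.6 apply to every control, including both degenerate cases left open in [16].

In that case the nondegeneracy of the off-switchings in [16] implies (R1). A third state in (R2) would travel along a genuine characteristic inside a shock funnel, so (R2) holds unless waves merge exactly at time $T$. Theorem 4.5(ii) needs none of the other hypotheses of [16, Theorem 4.6] on the data, the shocks or the red phases. That theorem also asserts continuity of the shift-derivative in one of its two cases. We prove continuity only for the gradient of $\hat J$.

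To state the gradient formula, let $\bar\sigma\in\Sigma_d$. We choose $E$ so that the set of active branches is constant on each component of $\mathbb R\setminus E$. Assign an active branch to each component, and let $\chi_j$ be the indicator function of the components assigned to $j$.

For $\mu_i\notin D$, choose a branch $\pi(i)$ that attains the maximum defining $\mu_i$ in (3.3). Let $q_i$ and $\kappa_i$ be the values of $q^{\pi(i)}$ and $\kappa^{\pi(i)}$ at $(\alpha_i,x_i)$, with $\kappa^0=0$. For $\mu_i\in D$, leave $\pi(i)$ undefined and put $q_i=0$. Finally, for piecewise absolutely continuous $\varphi$, set

$$\mathcal L(\varphi)=\int_{(a,b)}\bar\psi_y\cdot d\big((1,\omega(\bar N))\varphi\big),\qquad \bar\psi_y(x)=\int_0^1\psi_y\big(\bar y(x+)+s[\bar y(x)],\,y_d(x+)\big)\,ds .$$

**Theorem 4.7 (Adjoint formula).** *Let (A1) and (A2) hold and let $\bar\sigma\in\Sigma_d$. Assume that $\bar y$ is continuous at $a$ and $b$, and that $y_d$ is continuous at the jumps of $\bar y$ in $(a,b)$. Define, in order of decreasing $\alpha_j$,*

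$$p_j=\mathcal L\big(\chi_j\kappa^j(T,\cdot)\big)+\sum_{\pi(i)=j}\kappa_ip_i .$$

*Then $\hat J$ is Fréchet differentiable at $\bar\sigma$, and*

$$\frac{\partial\hat J}{\partial\alpha_j}=-q_jp_j,\qquad \frac{\partial\hat J}{\partial\beta_j}=\mathcal L\big(\chi_jq^j(T,\cdot)\big)+\sum_{\pi(i)=j}q_ip_i .$$

*The gradient is continuous on the set of regular controls that satisfy these assumptions.*

For a scalar law $\kappa^j\equiv1$. For a system, $\kappa^j$ measures how a variation is amplified as it passes through vehicles with different markers.

## 5. Proof of the main results

### 5.1 *Differentiability of the stopped labels*

**Lemma 5.1.** *The set $\Sigma_c$ is relatively closed and has measure zero. On its complement each $\mu_i$ is locally Lipschitz and directionally differentiable. If $\mu_i\in D$, then $\delta\mu_i=0$. Otherwise*

$$\delta\mu_i=\max_j\Big\{(N^j)'\big(\alpha_i,x_i;(\delta\alpha_i,0)\big)+\nu^j(\alpha_i,x_i)\Big\},\tag{5.1}$$

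*where $j$ runs over the branches that attain the maximum in (3.3).*

*Proof.* Let $\bar\sigma\notin\Sigma_c$. Phases with equal off-switching times have different positions. By (3.4) they do not affect each other's labels for $\sigma$ near $\bar\sigma$. We may therefore use the index sets of $\bar\sigma$ in (3.3).

We argue by induction on $\bar\alpha_i$. If $\mu_i\in D$, then $\mu_i$ is locally constant. Otherwise the inactive branches in (3.3) stay inactive, by Lemma 3.2(i). The active ones are covered by Lemmas 3.2(ii), 3.2(iii) and 3.4(i). This proves the Lipschitz property and (5.1), and it shows that $\Sigma\setminus\Sigma_c$ is open.

Now let $\sigma,\sigma'\in\Sigma$ satisfy $\alpha'\le\alpha$ and $\beta'\ge\beta$. Induction in (3.3), the monotonicity of $G$, and (3.5) for $\sigma'$ give $\mu_i'\ge\mu_i$. Hence, locally, each line with direction $(-1,\dots,-1,1,\dots,1)$ meets the boundary of $\{\mu_i\ge n\}$ or of $\{\mu_i>n\}$ at most once. These boundaries are null sets, and for $n\in D$ they cover $\Sigma_c$. ∎

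### 5.2 *Differentiability of a single fan*

**Lemma 5.2.** *Let $p=(\tau,\mu)$ vary near $\bar p$, with $\bar\tau>0$ and with $\mu$ fixed if $\bar\mu\in D$. Then $p\mapsto y(\cdot;p)=\partial_\xi\Theta(G(\tau,\cdot,\mu))$ is shift-differentiable at $\bar p$ with exponent $r$.*

*Off a finite set, $G$ is differentiable in $p$ with derivative $\nu=G_\tau\delta\tau+\kappa\,\delta\mu$, and $\delta y$ is the derivative of the locally absolutely continuous function $(1,\omega(G))\nu$. The $L^r$-norm of $\delta y$ on bounded intervals is bounded locally uniformly in $\bar p$. If $G(z)\in D$ and $\rho(z\pm)=0$, then $\nu(z\pm)=0$.*

*Proof.* Put $h=|p-\bar p|$. We first match labels by $m_p=m+\chi(m)(\mu-\bar\mu)$. If $\mu$ varies, $\chi$ is a smooth cutoff that equals $1$ near $\bar\mu$ and vanishes near $D$. We claim that

$$|F(\tau,m_p,\mu)-F(\bar\tau,m,\bar\mu)|+|u(\tau,m_p,\mu)-u(\bar\tau,m,\bar\mu)|\le Ch\qquad(m<\bar\mu).\tag{5.2}$$

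The $\tau$-derivatives in (3.1) are bounded. If $m$ stays away from $\mu$, then $u$ stays below $V_0(\omega(\mu))$ by a fixed amount, and the $\mu$-derivatives are bounded. The $m$-derivatives are bounded on the transition zone of $\chi$. Near $\mu$, (2.1) gives

$$|F_m+F_\mu|\le C\int_m^\mu|S_w|\le C\tau,\qquad |u_m+u_\mu|\le \frac{C}{\Phi_{vv}}\int_m^\mu|S_{vw}|\le C .$$

This proves (5.2).

Fix a class. Let $K(p)$ be the interval on which $G$ lies in this class and is below $\mu$. Let $\hat y(\cdot;p)$ be the restriction of $y$ to $K(p)$, extended continuously by constants.

The function $\hat y$ is Lipschitz where $\rho$ is bounded away from zero. Where $\rho$ is small, it is decreasing by Lemma 3.1(iii), and $|\rho_\xi|\le C\rho^{1-2\gamma}$ by the proof of Lemma 3.2(ii). Since $(2\gamma-1)(r-1)<1$, substituting $\rho$ as the variable of integration shows that $\hat y_\xi\in L^r_{\rm loc}$, uniformly in $p$.

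By (5.2), each $\xi\in K(p)$ has a point $\xi'\in K(\bar p)$ such that position, marker and $\rho^\gamma$ differ by $O(h)$. Where $\rho$ is small, $\rho^\gamma$ has slope at most $-c$. Near an endpoint with zero density, we can therefore absorb the difference in $\rho^\gamma$ by moving $\xi'$ by $O(h)$. Thus

$$|\hat y(\xi;p)-\hat y(\xi;\bar p)|\le Ch+\int_{\xi-Ch}^{\xi+Ch}|\hat y_\xi(\cdot;\bar p)|\qquad(\xi\in K(p)).$$

The difference quotients are therefore bounded in $L^r_{\rm loc}$. They converge almost everywhere by (3.1) and the chain rule, and hence in $L^1_{\rm loc}$. The same argument gives $|\delta y|\le C(1+|\hat y_\xi|)$, locally uniformly in $\bar p$.

It remains to expand $\hat y(\cdot;\bar p)(\mathbb 1_{K(p)}-\mathbb 1_{K(\bar p)})$. The endpoints of $K(p)$ are Lipschitz in $p$ by (5.2), so an endpoint with zero density contributes $o(h)$. An endpoint with positive density keeps positive density near $\bar p$. By Lemma 3.1(ii) it equals $F(\tau,n,\mu)$ for a fixed $n\in D$, which is $C^1$ in $p$. It therefore contributes a shift.

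Summing over the classes proves shift-differentiability. The derivative of $G$ comes from Lemma 3.2, and it is zero inside a vacuum gap at a label in $D$. Integrating the expansion identifies $\delta y$. The last claim follows from $G_\tau=-\rho v$ and (3.2), because either $G(z)<\mu$ or $\mu$ is fixed. ∎

### 5.3 *Contact between branches*

For a source $s$, put $X_s(t,m)=x_s+F(t-\beta_s,m,\mu_s)=\inf\{x:G_s(t,x)>m\}$. The corresponding inverse $X^0$ of $N^0$ is the infimum of the $X_s$ over the initial sources. For a red phase we also write $X^i=X_i$.

**Lemma 5.3.** *At time $T$ there is a finite set $E$, of cardinality bounded independently of $\sigma$, such that the following holds on each component of $\mathbb R\setminus E$. Every branch either takes values in one class or is a constant in $D$, and any two branches are either identical or nowhere equal.*

*Moreover, if $N^i(z)=N^j(z)$, then for $x$ near $z$*

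$$\int_{I(z,x)}|y^i-y^j|\le C\,|N^i(x)-N^j(x)|.\tag{5.3}$$

*Proof.* Let $i$ be a red phase and $s$ a source. Write $\tau_s=T-\beta_s$, and let $u_s(m)$ be the velocity in the fan of $s$. Consider $X_s-X_i$ on the part of one class below $\mu_i$. Its derivative has the sign of $u_s-u_i$.

Suppose $\mu_s\ge\mu_i$. By Lemma 3.1(i), $u_s(m)<u_i(m)$ holds if and only if

$$u_i(m)>0\quad\text{and}\quad\Phi_v\big(u_i(m);\mu_i,\mu_s\big)>\tau_s-\tau_i .$$

This condition persists as $m$ increases, so $X_s-X_i$ is quasiconcave. If $s$ is initial and $\mu_s<\mu_i$, then $u_s\ge u_i$. In this case $X_s-X_i$ is nondecreasing and eventually $+\infty$, and is again quasiconcave.

An infimum of quasiconcave functions is quasiconcave. So for any two branches the difference of the inverses has at most two intervals of monotonicity per class, below the smaller leading label.

Where $N^i$ is constant, $N^j-N^i$ is monotone. Where $N^i$ is strictly increasing, put $m=N^i(x)$. Then $N^j(x)>m$ if and only if $X^j(m)<X^i(m)$, and $N^j(x)<m$ if and only if $X^j(m-)>X^i(m)$. This gives the set $E$.

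For (5.3), fix a side of $z$ on which $\eta=|N^i-N^j|>0$. We may assume that $i$ is a red phase. If one of the two branches is constant on this side near $z$, the claim is immediate.

Otherwise $X^j-X^i$ is monotone near the label $N^i(z)$ on this side, and it tends to zero there. Its sign is opposite to that of $N^j-N^i$. Let $\varrho$ be the density of the fan $i$ as a function of the label. The monotonicity implies

$$\big(\rho^j-\varrho(N^j)\big)\,(N^j-N^i)\,(x-z)\ge0\quad\text{a.e.}$$

To the right of $z$ the function $\varrho$ is Lipschitz. To the left it satisfies $\varrho(m')\le\varrho(m)+C(m'-m)$ for $m<m'$, by Lemma 3.1(iii). Since $\rho^i=\varrho(N^i)$, in both cases we obtain

$$\operatorname{sgn}(x-z)\,\eta'\ge-C\eta .$$

Gronwall's inequality gives $\int_{I(z,x)}(\eta+|\eta'|)\le C\eta(x)$. Finally $|y^i-y^j|\le C(\eta+|\eta'|)$. ∎

The next lemma shows that branches in tangential contact have the same first variation.

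**Lemma 5.4.** *Let $\bar\sigma\notin\Sigma_c$ and $0<t\le T$. Consider $N^0$ and the phases with $\alpha_k<t$, and assume that their labels $\mu_k$ are differentiable at $\bar\sigma$. Let $(t,z)$ lie on none of their red segments. Suppose two of these branches $i\ne j$ are active at $(t,z)$ and $\rho^i(t,z\pm)=\rho^j(t,z\pm)$ for one choice of sign. Then $\nu^i(t,z\pm)=\nu^j(t,z\pm)$ for that sign.*

*Proof.* Let $m=N(t,z)$, and let $\rho$ be the common density.

*Case 1: $0<\rho<R(\omega(m\pm))$.* We show that this case cannot occur. Let $v>0$ be the common velocity, and let $i$ be a red phase. By Lemma 3.1,

$$m<\mu_i,\qquad \Phi_v(v;m,\mu_i)=t-\beta_i,\qquad z=x_i+v(t-\beta_i)-\Phi(v;m,\mu_i).$$

If $j$ is also a red phase, we may assume $\mu_j\ge\mu_i$. Subtracting the corresponding identities gives

$$\Phi_v(v;\mu_i,\mu_j)=\beta_i-\beta_j,\qquad x_i=x_j+v(\beta_i-\beta_j)-\Phi(v;\mu_i,\mu_j).$$

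If $\mu_j=\mu_i$, the two phases coincide. Otherwise vehicle $\mu_i$ of the fan $j$ is at $x_i$ at time $\beta_i$ and has speed $v>0$. Then $X_j(\alpha_i,\mu_i)<x_i$, so $G_j(\alpha_i,x_i)>\mu_i$. This contradicts (3.5).

If $j=0$, take the sources $s_l$ of Lemma 3.4(ii), with labels $m_l\to m$ and velocities $v_l\to v$ at $(t,z_l)$. Then $t_l:=t-\Phi_v(v_l;m_l,\mu_i)\to\beta_i>0$. Since $\Phi_v(v_l;m_l,\mu_{s_l})=t$, we have $\mu_{s_l}>\mu_i$ for large $l$. As above, vehicle $\mu_i$ of the fan $s_l$ has speed $v_l$ at time $t_l$, and $X_{s_l}(t_l,\mu_i)\to x_i$. Its acceleration after time $\alpha_i$ is at most $C/\alpha_i$, by (3.1). Hence $X_{s_l}(\alpha_i,\mu_i)<x_i$ for large $l$, which again contradicts (3.5).

*Case 2: $\rho=R(\omega(m\pm))$.* For a source $s$, put $c_s=x_s-\Lambda(\mu_s)$. Define the label and position of the front of its jam by

$$\Phi_v(0;m_s(t),\mu_s)=(t-\beta_s)_+,\qquad x_s^-(t)=c_s+\Lambda(m_s(t)).$$

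Then $G_s(t,x)=\Lambda^{-1}(x-c_s)$ for $x\le x_s^-(t)$. Call $s$ *jammed* at $(t,z)$ if it is active there and $z\le x_s^-(t)$.

An active red phase with one-sided jam density is jammed, and $\nu^s(t,z\pm)=-\rho\,\delta c_s$. If $N^0$ is active with one-sided jam density, the sources of Lemma 3.4(ii) have velocities $v_l\to0$. They satisfy

$$z_l=x_{s_l}+v_lt-\Phi(v_l;m_l,\mu_{s_l}),\qquad\Phi_v(v_l;m_l,\mu_{s_l})\ge t .$$

A subsequence therefore converges to a jammed initial source, for which $\delta c_s=0$. It suffices to prove $\delta c_i=\delta c_j$ for any two sources jammed at $(t,z)$. Note that $c_i=c_j=:c$.

We first prove the following statement.

(∗) If $c_s=c_k$, $x_k<x_s$ and $x_k\le x_s^-(\alpha_k)$, then $\delta c_s=\delta c_k$.

Here $\mu_k<\mu_s$. By (3.5), $X_s(\alpha_k,\mu_k)\ge x_k$ for all nearby controls. By the uniform convexity of $\Phi$,

$$0\le X_s(\alpha_k,\mu_k)-x_k\le c_s-c_k+C\big(\alpha_k-\beta_s-\Phi_v(0;\mu_k,\mu_s)\big)_+^2 .$$

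The last term is $O(|\sigma-\bar\sigma|^2)$. Since $c_s-c_k$ is differentiable and vanishes at $\bar\sigma$, its derivative vanishes. This proves (∗).

Now let $i,j$ be distinct jammed sources with $\alpha_j\le\alpha_i$. We may assume that $i$ is a red phase. If $x_j<x_i$, then (∗) applies with $(s,k)=(i,j)$. If $x_i\le x_j^-(\alpha_i)$, then $x_i<x_j$, because phases at one position are disjoint. So (∗) applies with $(s,k)=(j,i)$.

There remains the case $x_j^-(\alpha_i)<x_i\le x_j$, in which $\alpha_i>\beta_j$. On $[\alpha_i,t]$ we have $m_j'=-1/S_v(0,\omega(m_j))$. For every source $k$, the function

$$t'\mapsto X_k(t',m_j(t'))-\Lambda(m_j(t'))$$

is nonincreasing. Indeed, the term with parameter $v$ in the supremum has derivative at most $v-(S(v)-S(0))/S_v(0)\le0$, and the range of $v$ shrinks as $t'$ grows.

By admissibility, $j$ is active on $[z,x_j^-(t)]$ at time $t$. So the above function is at least $c$ at time $t$, and hence also at time $\alpha_i$. This means that $j$ is active at $(\alpha_i,x_j^-(\alpha_i))$. By admissibility again, $N(\alpha_i,\cdot)=\Lambda^{-1}(\cdot-c)$ on $[x_j^-(\alpha_i),x_i]$.

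Consequently some branch in $M^i$ is active at $(\alpha_i,x_i)$ with jam density on the left. This yields a source $k$ that is jammed there, with $\alpha_k<\alpha_i$ and $c_k=c$. By (∗), $\delta c_k=\delta c_i$.

At time $\alpha_i$ we have $x_k^->x_j^-$, and afterwards the front of $j$ recedes at the maximal rate. Hence $x_k^-(t)\ge x_j^-(t)$, and $k$ is jammed at $(t,z)$. We replace $i$ by the strictly earlier source $k$ and repeat. The process ends after finitely many steps.

*Case 3: $\rho=0$.* If $m\in D$, both variations vanish, as in Lemma 5.2. Let $m\notin D$, and define the head of a fan by $x_s^+(t)=x_s+V_0(\omega(\mu_s))(t-\beta_s)_+$. Call $s$ *empty* at $(t,z)$ if it is active there and $z\ge x_s^+(t)$, so that $\mu_s=m$.

An active red phase with one-sided density zero is empty, and $\nu^s=\delta\mu_s$. If $N^0$ is active with one-sided density zero, Lemma 3.1(iii) gives $\mu_{s_l}\to m$ in Lemma 3.4(ii). By continuity of $G$ we obtain an empty initial source. So we must show $\delta\mu_i=\delta\mu_j$ for any two empty sources.

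The analogue of (∗) is as follows. If $\mu_s=\mu_k=m$, $x_k>x_s$ and $x_k\ge x_s^+(\alpha_k)$, then $\delta\mu_s=\delta\mu_k$. Indeed, (3.5) is an equality at $\bar\sigma$, and $G$ has gradient $(0,0,1)$ there.

For $\alpha_j\le\alpha_i$, this settles the cases $x_j>x_i$ and $x_i\ge x_j^+(\alpha_i)$. In the remaining case $x_j\le x_i<x_j^+(\alpha_i)$, we have $\alpha_i>\beta_j$. For every source $k$, the function $X_k(t',m)-V_0(\omega(m))t'$ is nonincreasing in $t'$, and $X_k(t,m)\ge z\ge x_j^+(t)$. Hence $N(\alpha_i,\cdot)=m$ on $[x_i,x_j^+(\alpha_i)]$.

So some source $k$ with $\alpha_k<\alpha_i$ is empty at $(\alpha_i,x_i)$. It satisfies $\delta\mu_k=\delta\mu_i$ and $x_k^+(t)\le x_j^+(t)\le z$. We conclude as in Case 2. ∎

### 5.4 *Proof of Theorem 4.5, Corollary 4.6 and Theorem 4.7*

*Proof of Theorem 4.5(i).* The assertions on $\Sigma_c$ follow from its definition and Lemma 5.1. Let $E$ contain the finite sets of Lemmas 5.2 and 5.3, and work on a bounded interval $I$ that contains $E$ in its interior. A subscript $\varepsilon$ refers to $\sigma_\varepsilon$ and a bar to $\bar\sigma$, always at time $T$.

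By Lemmas 5.1 and 5.2, every branch has a shift expansion, and $\|N^j_\varepsilon-\bar N^j\|_{L^\infty(I)}\le C\varepsilon$. Let $j_\varepsilon(x)$ be the least index active for $\sigma_\varepsilon$. Then $y_\varepsilon=y_\varepsilon^{j_\varepsilon}$ almost everywhere, and $\bar N-\bar N^{j_\varepsilon}\le C\varepsilon$.

*Step 1: the profiles.* Let $z\in E$ and $m=\bar N(z)$. For each $j$ active at $z$, the limit

$$B^j(\zeta)=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\big(N^j_\varepsilon(z+\varepsilon\zeta)-m\big)$$

exists and is piecewise affine with at most one kink. For large $\pm\zeta$ it equals $\nu^j(z\pm)+\bar\rho^j(z\pm)\zeta$. Put $B=\max_jB^j$.

The functions $y^j_\varepsilon(z+\varepsilon\,\cdot)$ converge in $L^1_{\rm loc}$. Their limits agree almost everywhere on the sets where the $B^j$ agree. For fixed $\zeta$ and small $\varepsilon$, the index $j_\varepsilon(z+\varepsilon\zeta)$ maximizes $B^j(\zeta)$. Hence $y_\varepsilon(z+\varepsilon\,\cdot)$ converges in $L^1_{\rm loc}$ to

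$$\tilde Y_z=B'\,(1,\omega(m\pm))\ \text{ on }\{\pm B>0\},\qquad \tilde Y_z=0\ \text{ on }\{B=0\}.\tag{5.4}$$

For large $L$ we have $\tilde Y_z=\bar y(z\pm)$ on $\pm\zeta\ge L$. We set $Y_z=\tilde Y_z-\bar y(z\pm)$ for $\pm\zeta>0$. This gives (4.1) on the windows $|x-z|\le L\varepsilon$.

*Step 2: the regular part.* Let $I_\varepsilon$ be $I$ without the windows, and put $e_\varepsilon=(\bar y^{j_\varepsilon}-\bar y)\mathbb 1_{I_\varepsilon}$. For large $L$ the shifts of all branches stay inside the windows. So

$$y_\varepsilon-\bar y-e_\varepsilon=\varepsilon\,\delta y^{j_\varepsilon}+o(\varepsilon)\quad\text{in }L^1(I_\varepsilon).$$

For $x\notin E$ and small $\varepsilon$, the index $j_\varepsilon(x)$ attains the maximum in (4.2). On each component of $I\setminus E$, the function $\nu$ is a maximum of finitely many absolutely continuous functions. Thus $U$ is absolutely continuous there, and $U'=\delta y^j$ almost everywhere on the set where $j$ attains the maximum. Dominated convergence gives $\delta y^{j_\varepsilon}\to U'$ in $L^1$.

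*Step 3: the concentrated part.* Up to a null set, $e_\varepsilon$ vanishes unless $0<\bar N-\bar N^{j_\varepsilon}\le C\varepsilon$. By Lemma 5.3 this set shrinks to $E$.

Fix a side of $z\in E$. Call $j$ *tangential* if it is active at $z$ and $\bar\rho^j(z\pm)=\bar\rho(z\pm)$. Every other branch satisfies $\bar N-\bar N^j\ge c|x-z|$ on this side near $z$. For large $L$ it is therefore not selected in $I_\varepsilon$ there.

A tangential branch has $\bar y^j(z\pm)=\bar y(z\pm)$, so $\|e_\varepsilon\|_\infty\to0$. Estimate (5.3) gives $\|e_\varepsilon\|_1=O(\varepsilon)$.

Let $b^\pm$ be the maximum of $\nu^j(z\pm)$ over the tangential branches. Then $B(\zeta)=b^\pm+\bar\rho(z\pm)\zeta$ for $\pm\zeta\ge L$. Integrate $y_\varepsilon-\bar y=\partial_x(\Theta(N_\varepsilon)-\Theta(\bar N))$ between $z\pm L\varepsilon$ and $z\pm\eta$, for small fixed $\eta$, and subtract the contribution of Step 2. The mass of $e_\varepsilon/\varepsilon$ on this side converges to

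$$a_z^\pm=\pm\,(1,\omega(m\pm))\,\big(\nu(z\pm)-b^\pm\big).\tag{5.5}$$

If $m\in D$ and $\bar\rho(z\pm)=0$, we have used here that $b^\pm=\nu(z\pm)=0$. This proves (4.1). ∎

*Proof of Corollary 4.6.* On the windows, substitute $x=z+\varepsilon\zeta$. On $I_\varepsilon$, apply the mean value theorem first to $\psi(y_\varepsilon,y_d)-\psi(\bar y+e_\varepsilon,y_d)$ and then to $\psi(\bar y+e_\varepsilon,y_d)-\psi(\bar y,y_d)$. The first term is handled by Step 2 and dominated convergence. The second equals $(\psi_y(\bar y,y_d)+o(1))\,e_\varepsilon$ uniformly, and is handled by Step 3. ∎

*Proof of Theorem 4.5(ii).* Let $\Sigma_d$ be the set of $\bar\sigma\notin\Sigma_c$ with two properties: all $\mu_i$ are differentiable, and for every direction each $\tilde Y_z$ takes only the values $\bar y(z\pm)$.

*Step 1: shift-differentiability on $\Sigma_d$.* By Lemma 5.4, all branches active on a component of $\mathbb R\setminus E$ have the same $\nu^j$. So $U$ is linear in $\delta\sigma$.

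On a side of $z\in E$, let $k$ be a branch that is active there. At the points of $I_\varepsilon$ near $z$ where a tangential branch $j$ is selected,

$$0\le\bar N-\bar N^j\le(N^j_\varepsilon-\bar N^j)-(N^k_\varepsilon-\bar N^k)=\varepsilon(\nu^j-\nu^k)+o(\varepsilon).$$

The support of $e_\varepsilon$ shrinks to $E$, and $\nu^j(z\pm)=\nu^k(z\pm)$ by Lemma 5.4. So the right-hand side is $o(\varepsilon)$ on that support, and (5.3) gives $\|e_\varepsilon\|_1=o(\varepsilon)$.

Next we show that $\tilde Y_z$ has at most one jump. If $m=\bar N(z)\notin D$, every $B^j$ is convex. Hence $B$ is convex, and the claim follows.

If $m\in D$, Lemma 5.2 shows that each $B^j$, and hence $B$, has positive slope wherever it is nonzero. On the three consecutive sets $\{B<0\}$, $\{B=0\}$ and $\{B>0\}$, the profile is respectively a state with marker $\omega(m-)$, the vacuum, and a state with marker $\omega(m+)$. Since only the values $\bar y(z\pm)$ occur, there is again at most one jump.

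Thus $Y_z=[\bar y(z)]\operatorname{sgn}(\delta z)\mathbb 1_{I(0,\delta z)}$ for some $\delta z$. Integrating (4.1) across $z$ gives $[\bar y(z)]\,\delta z=U(z+)-U(z-)$. So $\delta z$ is linear in $\delta\sigma$, where we take $\delta z=0$ if $[\bar y(z)]=0$. The expansion holds along every sequence with convergent directions. By compactness of the unit sphere, the remainder is $o(|\delta\sigma|)$.

*Step 2: regular controls lie in $\Sigma_d$.* We use induction on $\alpha_i$, and we may assume $\mu_i\notin D$. By (R1), all branches in (5.1) have the same density at $(\alpha_i,x_i)$, and hence the same flux. By Lemma 3.4(i), $N^0$ is differentiable there if it is active. Lemma 5.4 with $t=\alpha_i$ shows that the values $\nu^j$ agree. So (5.1) is linear, and the Lipschitz function $\mu_i$ is differentiable.

Every value of $\tilde Y_z$ is a one-sided limit of an active branch. Hence (R2) gives the second property.

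*Step 3: $\Sigma_d$ has full measure.* The $\mu_i$ are differentiable almost everywhere by Rademacher's theorem.

Consider the functionals $\int_a^b\psi(y)\,dx$ with rational $a,b$, where $\psi\ge0$ is one of countably many smooth bump functions supported in balls with rational centres and radii. By Corollary 4.6, each of them has bounded difference quotients at every point outside $\Sigma_c$. Stepanov's theorem [11, 3.1.9] says that such a function is differentiable almost everywhere.

Let all these functionals be differentiable at $\bar\sigma$, and suppose that some $\tilde Y_z$ takes a third value. Choose $\psi$ positive at that value and zero near $\bar y(z\pm)$. Choose $a<z<b$ so close together that $\psi$ vanishes near $\bar y([a,b])$. This functional has the minimum value zero at $\bar\sigma$, but Corollary 4.6 gives it a positive directional derivative. This is a contradiction. ∎

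*Proof of Theorem 4.7.* By Corollary 4.6 and Theorem 4.5(ii),

$$\hat J'(\bar\sigma)\,\delta\sigma=\int_{(a,b)}\bar\psi_y\cdot dU=\sum_{j\ge1}\Big(\mathcal L(\chi_jq^j)\,\delta\beta_j+\mathcal L(\chi_j\kappa^j)\,\delta\mu_j\Big).$$

This is linear in $\delta\sigma$, so $\hat J$ is Fréchet differentiable.

Every term in the maximum (5.1) is a sublinear function of $\delta\sigma$. Since the maximum is linear, each term equals it. Hence, for $\mu_i\notin D$, the flux $q_i$ is well defined and

$$\delta\mu_i-\kappa_i\,\delta\mu_{\pi(i)}=q_i\,(\delta\beta_{\pi(i)}-\delta\alpha_i),$$

where $\delta\mu_0=\delta\beta_0=0$. For $\mu_i\in D$ we have $p_i=0$. By the definition of $p$,

$$\sum_j\mathcal L(\chi_j\kappa^j)\,\delta\mu_j=\sum_{\mu_i\notin D}p_i\big(\delta\mu_i-\kappa_i\,\delta\mu_{\pi(i)}\big).$$

Combining these identities gives the gradient formula.

For continuity, let $\sigma_l\to\bar\sigma$ be regular controls that satisfy the assumptions, and fix $\delta\sigma$. Let $y_l$ and $U_l$ be the corresponding functions. A branch that is active in (3.3) for $\sigma_l$ with large $l$ is active for $\bar\sigma$. By (R1), Lemmas 3.2 and 3.4(i), and induction, $\delta\mu_i(\sigma_l)\to\delta\mu_i(\bar\sigma)$.

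Put $U^j=(1,\omega(N^j))\nu^j$. If $j$ is active at $z$ for $\bar\sigma$, we claim that

$$(\bar y^j,U^j)(z\pm)\in\big\{(\bar y,U)(z-),\ (\bar y,U)(z+)\big\}.\tag{5.6}$$

If $\bar y^j(z\pm)=\bar y(z\pm)$, this is Lemma 5.4. Otherwise (R2) gives $\bar y^j(z\pm)=\bar y(z\mp)$. For $\bar N(z)\notin D$, the density of $j$ can only jump upwards, and its limits lie between those of $\bar\rho$. So it is continuous at $z$, and Lemma 5.4 applies on the other side. For $\bar N(z)\in D$, both states are vacuum and both variations vanish. This proves (5.6).

By (5.2), Lemma 3.2(iii) and (5.6), the one-sided values of $(y_l,U_l)$ at points tending to $z$ accumulate only at the two pairs in (5.6). In particular, $y_l\to\bar y$ almost everywhere and $U_l\to U$ off $E$.

The number of jumps of $U_l$ is bounded by Lemma 5.3, and $U_l'$ is bounded in $L^r$ by Lemma 5.2. Jumps of $U_l$ that approach a continuity point of $U$ tend to zero. It follows that $U_l'\rightharpoonup U'$ in $L^r$, and the absolutely continuous parts of $\int\bar\psi_y\cdot dU_l$ converge.

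Now let $z$ be a jump point of $U$ in $[a,b]$. It is also a jump point of $\bar y$, so it lies in $(a,b)$ and $y_d$ is continuous there. The jumps of $U_l$ near $z$ add up to $U(z+)-U(z-)$ in the limit. Each one that does not vanish in the limit connects the two states $\bar y(z\pm)$, so its weight tends to $\bar\psi_y(z)$. The jump parts therefore converge as well. ∎

## 6. Conclusion and future work

We have extended the shift-differentiability theorem and the gradient formula of [16] to source-free systems of Aw–Rascle–Zhang type, with large data, vacuum and several lights. Outside the null set $\Sigma_c$, degenerate switchings and collisions preserve directional differentiability. They add at most finitely many split jumps and small concentrated waves to the first order expansion.

Our method relies on the representation (3.3). This representation is lost in the presence of general source terms, so the scalar result of [16] with a source is not contained in ours, and models with relaxation remain open. We have also not treated observation during a red phase, or markers with infinitely many jumps. Valves in gas and water networks involve two genuinely nonlinear fields and will need other tools.
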